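# Ramp and Plateau for Random Tensor Networks with Two Minimal Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the modular Hamiltonian $K=-\ln\rho_A$ of a random tensor network has GUE level statistics whenever the region $A$ has exactly two minimal cuts and these share no edge. The graph is fixed and otherwise arbitrary, the tensors are Haar random, and the common bond dimension tends to infinity. In the interior of the spectrum, all energy-averaged correlation functions converge to those of the sine process. It follows that the energy-filtered spectral form factor, averaged over time windows on the scale of the Heisenberg time, has an explicit ramp and plateau. No tensor needs to span the cut, and the number of random parameters can be an arbitrarily small power of the number of levels. The proof starts from the replica trick at integer replica number and uses a stochastic flow, in place of analytic continuation, to reach the level spacing.

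## 1 Introduction

Random matrix level statistics are a standard signature of quantum chaos. In the spectral form factor they appear as a linear ramp, which ends in a plateau when individual levels are resolved. The same behaviour is expected of the modular Hamiltonian $K=-\ln\rho_A$ of a subregion, and has been seen numerically in chaotic states [1, 2].

Cao and Faulkner [3] obtained the modular ramp of a Haar random state by continuing a sum over annular non-crossing permutations to complex replica number. Such a state models a geometry with two competing Ryu–Takayanagi surfaces, with the whole region between them replaced by one random tensor. They left open how to obtain the plateau from the replica trick, and how to treat more general horizons. Wang and Yang [4] have since proposed a semiclassical mechanism for the ramp of a general surface.

Random tensor networks [5] give the bulk a local structure and make these questions precise. Their limiting entanglement spectrum is governed by the minimal cuts [6–9], but this describes the density of levels and does not resolve their correlations. The sine kernel is known for products of Gaussian matrices [10], where every tensor spans the cut. Universality theorems for correlated matrices such as [11] assume a lower bound on the covariance, which fails when there are far fewer random parameters than levels. For local circuits and Hamiltonians, the ramp calculations of [12–14] concern times far below the Heisenberg time.

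In this paper we keep two competing surfaces and allow any network around and between them. We assume that there are exactly two minimal cuts, that they share no edge, and that all bonds have the same dimension $D\to\infty$. If each cut has $k$ edges, there are $N=D^k$ levels $E_i=\ln N+\varepsilon_i$. For a filter $f$ supported in the interior of the spectrum we prove

$$
\mathbb E\Big|\sum_i f(\varepsilon_i)e^{-isE_i}\Big|^2\simeq\int f(\varepsilon)^2\min\Big(\frac{s}{2\pi},N\nu(\varepsilon)\Big)d\varepsilon,\qquad \nu(\varepsilon)=\frac{e^{-\varepsilon/2}\sqrt{4-e^{-\varepsilon}}}{2\pi},\tag{1.1}
$$

after averaging $s/N$ over any fixed compact interval in $(0,\infty)$. We obtain this from the convergence of all correlation functions.

There are two difficulties. First, the network resembles a single random tensor only up to a small power of $1/N$, while we need energy resolution $1/N$. Second, the local position of the spectrum can fluctuate by many level spacings. We therefore follow a shrinking energy window which moves with the spectrum, and show that the deviation from a single tensor stays small inside it.

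The flow is a version of the method of characteristics [15]. Flows of products of resolvents, and the gain of $\sqrt\eta$ per traceless insertion, come from [16, 17]. Comparing Gaussian models through the difference of their covariances is in the spirit of [18]. The last step follows the three-step strategy [19] and uses the theorem of [20]. Our contribution is to close the flow equations for the very degenerate covariance of a network.

Section 2 states the theorem and carries out the replica calculation. Section 3 transports it to small energy windows, and Section 4 derives the sine kernel, ramp and plateau. Section 5 lists open questions. The longer estimates are in the appendices.

## 2 Random Tensor Networks and Permutations

Fix a finite connected graph, with multiple edges allowed and no loops, and two terminal vertices $A$ and $B$. The edges ending at the terminals are the boundary legs. Every edge carries $\mathbb C^D$, and every other vertex carries an independent standard complex Gaussian tensor. Contraction gives a map $\Psi:\mathcal H_B\to\mathcal H_A$, and we set $\rho_A=\Psi\Psi^*/\operatorname{tr}\Psi\Psi^*$. Haar random tensors give the same law for $\rho_A$.

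A *cut* is a vertex set containing $B$ and not $A$. Its edges are those that leave it. Our assumption is:

**(T)** There are exactly two cuts with the minimal number $k$ of edges, and they have no edge in common.

One example is a line of $k$ tensors, each with one leg in $A$ and one in $B$. It has $N=D^k$ levels and at most $kN^{4/k}$ complex parameters. Another is a strip of the triangular lattice with $k\ge2$ rows and any length, with one leg at each end of each row.

Write the nonzero eigenvalues of $\rho_A$ as $e^{-E_i}$, and put $\varepsilon_i=E_i-\ln N$.

**Theorem 1.** *Assume (T). Let $f$ be real, continuous and compactly supported in $(-\ln4,\infty)$, and let $D\to\infty$.*

*(a) For every $m\ge1$ and $O\in C_c(\mathbb R^{m-1})$, with $\alpha_1=0$,*

$$
\frac1N\,\mathbb E\sum_{i_1,\dots,i_m\ \mathrm{distinct}}f(\varepsilon_{i_1})\,O\big(N(E_{i_2}-E_{i_1}),\dots,N(E_{i_m}-E_{i_1})\big)
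$$
$$
\longrightarrow\int f(\varepsilon)\,O(\alpha_2,\dots,\alpha_m)\det\left(\frac{\sin\pi\nu(\varepsilon)(\alpha_i-\alpha_j)}{\pi(\alpha_i-\alpha_j)}\right)_{i,j=1}^m d\varepsilon\,d\alpha_2\cdots d\alpha_m .
$$

*(b) Let $g_f(s)=\mathbb E|\sum_if(\varepsilon_i)e^{-isE_i}|^2$. For $0<\tau_1<\tau_2<\infty$,*

$$
\frac1N\int_{\tau_1}^{\tau_2}g_f(N\tau)\,d\tau\longrightarrow\int_{\tau_1}^{\tau_2}\!\!\int f(\varepsilon)^2\min\Big(\frac{\tau}{2\pi},\nu(\varepsilon)\Big)d\varepsilon\,d\tau .
$$

Some assumption on shared edges is necessary. An edge from $A$ directly to $B$ makes every level $D$-fold degenerate.

### Reduction to a Gaussian Matrix

Unions and intersections of minimal cuts are minimal, so the two cuts are nested. They divide the vertices into three regions. Each region is connected, since otherwise moving one component across a cut would give a third cut with at most $k$ edges.

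Accordingly $\Psi=\Psi_A\Psi_c\Psi_B$, where the middle factor is $N\times N$. Normalize so that $\mathbb E\Psi_A^*\Psi_A=\mathbb E\Psi_B\Psi_B^*=1$ and the entries of $\Psi_c$, which are uncorrelated, have variance $1/N$. Define

$$
M=(\Psi_A^*\Psi_A)^{1/2}\,\Psi_c\,(\Psi_B\Psi_B^*)^{1/2},\qquad P=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},\qquad J=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$

The positive eigenvalues of $P$ are the nonzero singular values of $\Psi$.

Choose a vertex $v_0$ in the middle region and condition on all the other tensors. Then $P$ is a centred Gaussian matrix. *Copies* of $P$ are obtained by resampling the tensor at $v_0$.

Let $W$ be defined like $P$, with $M$ replaced by a Ginibre matrix, that is, one with independent complex Gaussian entries of variance $1/N$. With $d=2N$ and $\langle X\rangle=\operatorname{tr}X/d$,

$$
\mathbb E\,WXW=\langle X\rangle-J\langle JX\rangle,\qquad \mathbb E\operatorname{tr}(WX)\operatorname{tr}(WX')=\langle XX'\rangle-\langle JXJX'\rangle.\tag{2.1}
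$$

The deviation of the network from a single tensor is recorded by $Q=P+iW$, with $P$ and $W$ independent:

$$
\mathbb E\,P\otimes P=\mathbb E\,Q\otimes Q+\mathbb E\,W\otimes W.\tag{2.2}
$$

A *pair* is a copy of $Q$ which occurs exactly twice in an expression and is averaged over.

An event holds *with overwhelming probability* if it fails with probability $O(N^{-C})$ for every $C$. We write $a\prec b$ if, for every $\xi>0$, $|a|\le N^\xi b$ with overwhelming probability. If $a$ depends on unaveraged copies of $P$, $W$ or $Q$, this refers to each fixed $L^p$ norm over those copies. For polynomials of bounded degree these norms are equivalent, by Gaussian hypercontractivity. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms.

### The Replica Estimate

Put $\delta=D^{-1/(2k+2)}=N^{-\epsilon_0}$, where $\epsilon_0=1/(2k(k+1))$.

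**Lemma 2.** *Let $F$ be a fixed product of normalized traces of words in $J$, copies of $P$, copies of $W$, and $q$ pairs. Then $F\prec\delta^q$.*

*Proof.* The expression $|F|^{2p}$ has the same form, with $2pq$ pairs. By Markov's inequality it suffices to show that the average of any such $F$ over everything, including the conditioned tensors, is $O(\delta^q)$.

Expand in blocks. Each nonzero term is a constant times a product of normalized traces in which *kets* ($M$ or Ginibre matrices) alternate with *bras* (their adjoints). Number them so that ket $i$ meets bra $i$ on the $B$ side and bra $\gamma(i)$ on the $A$ side. If only copies of $M$ occur, Wick's theorem gives the usual replica sum [5]

$$
\sum_{(g_v)}D^{\,k|\gamma|-\sum_{vv'}|g_v^{-1}g_{v'}|},\qquad g_A=\gamma,\quad g_B=\mathrm{id}.\tag{2.3}
$$

Here $g_v$ matches kets to bras at the vertex $v$, and $|\cdot|$ is the minimal number of transpositions. The sum in the exponent is over edges. The permutation $g_{v_0}$ may only match kets and bras of the same copy.

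Call ket $i$ *clean* if $g_v(i)$ is constant on each of the three regions. By cyclicity, we may replace each $M$ by $(\Psi_A^*\Psi_A)\Psi_c(\Psi_B\Psi_B^*)$ and each $M^*$ by $\Psi_c^*$. This remains valid when Ginibre matrices are present, since averaging them produces alternating traces again.

In this form, a ket is clean exactly when its outer factors are contracted with themselves and its middle factor is contracted as a whole with one bra. The first operation gives identity matrices and the second gives the Ginibre covariance. So a Ginibre ket can be treated in (2.3) as a network ket constrained to be clean. By (2.2), a pair either vanishes or gives a ket constrained *not* to be clean.

Give capacity $1$ to the edges of the two minimal cuts, and capacity $k/(k+1)$ to all other edges. Every cut still has capacity at least $k$, so there is a flow of value $k$. Decomposing it into paths and using the triangle inequality gives

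$$
\sum_{vv'}|g_v^{-1}g_{v'}|\ge k|\gamma|+\frac1{k+1}\sum_{vv'\text{ within a region}}|g_v^{-1}g_{v'}| .
$$

The regions are connected, so each ket which is not clean is moved by a permutation in the last sum. A permutation $g$ moves at most $2|g|$ points, so that sum is at least $q/2$. Each of the boundedly many terms of (2.3) is therefore at most $\delta^q$. ∎

Taking $q=0$ and high powers gives $\|P\|\prec1$. By (2.1) and (2.2), $\langle P^2\rangle$ has conditional mean $1+O_\prec(\delta)$ and conditional variance $2\mathbb E\langle P_1P_2\rangle^2\prec\delta^2$, where $P_1,P_2$ are two copies. Hence

$$
\langle P^2\rangle-1\prec\delta.\tag{2.4}
$$

Lemma 2 also holds with $P$ replaced by $P^{(u)}=\sqrt{1-u}\,P+\sqrt u\,W$, uniformly for $0\le u\le\frac12$, since this multiplies each pair by $1-u$. The graph plays no further role.

## 3 Flow to Small Energy Windows

In this section $P$ stands for any of the $P^{(u)}$. For a Hermitian matrix $H$ and $z=x+i\eta$, let $G=(H-z)^{-1}$. We centre matrices relative to the window at $z$:

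$$
\varphi(Z)=\frac{\langle Z\operatorname{Im}G\rangle}{\langle\operatorname{Im}G\rangle},\qquad Z^\circ=Z-\varphi(Z),\qquad \hat Z=\sqrt\eta\,|G|^{1/2}Z^\circ|G|^{1/2}.
$$

Expectations in this section are over copies of $P$, $W$ and $Q$ independent of $H$.

**Proposition 3.** *Let $H$ be a copy of $P$, let $I\subset(0,2)$ be a compact interval, and let $\eta=N^\omega/d$ with $0<\omega\le\epsilon_0/2$. There is $c=c(\omega,k)>0$ such that, simultaneously for all $x\in I$,*

$$
\langle G\rangle-\tfrac12\big(-x+i\sqrt{4-x^2}\big)\prec N^{-c},\qquad \|\hat P\|+\|\hat W\|\prec1,\tag{3.1}
$$
$$
\|\mathbb E\,\hat Q\otimes\hat Q\|_2\prec\delta^{1/8},\qquad \eta\,\big\||G|^{1/2}\,\mathbb E(Q^\circ GQ^\circ)\,|G|^{1/2}\big\|\prec N^{-c}.\tag{3.2}
$$

It will be essential that the first bound in (3.2) does not deteriorate as $\omega\to0$.

### The Moving Window

Let $H_t$ be the matrix Brownian motion with $H_0=0$ and $H_1$ a copy of $P$. Take $z_0$ in a fixed compact subset of the open first quadrant. For $a=0$ and for dyadic $a\in[1/N,1]$, define $w_a(t)$ and $G_a=(H_t-w_a)^{-1}$ by

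$$
w_a(0)=(1+a)z_0,\qquad \mathrm dw_a=\varphi(\mathrm dH)-\langle G_a\rangle\,\mathrm dt.\tag{3.3}
$$

The centring $\varphi$ is always taken at $z=w_0$. The real term $\varphi(\mathrm dH)$ makes the window follow the spectrum.

Put $\eta=\operatorname{Im}z$ and $\mu=\operatorname{Im}\langle G_0\rangle$, so that $\mathrm d\eta=-\mu\,\mathrm dt$. Also put

$$
n=2N\eta,\qquad [X]=\frac1n\operatorname{tr}X,\qquad \Theta^2=\sum_a\operatorname{Im}G_a .
$$

The points with $a>0$ are included so that $\Theta^2$, a linear combination of resolvents, dominates $|G_0|$. From now on a *resolvent*, written $G$, is any $G_a$ or $G_a^*$. Different occurrences may be different resolvents.

### Monomials

We use the following terms.

- The *Gaussian letters* are copies of $\mathbf P=\sqrt\eta P^\circ$, $\mathbf W=\sqrt\eta W^\circ$ and $\mathbf Q=\sqrt\eta Q^\circ$. The *plain letters* are $\eta$ and $\eta J$. For any letter $\mathbf Z$, put $\tilde Z=\Theta\mathbf Z\Theta$.
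- A *monomial* is a product of traces $[G\mathbf Z_1G\mathbf Z_2\cdots G\mathbf Z_\ell]$, each of length $\ell\ge2$, in which every copy of $Q$ forms a pair.
- A *single* is a copy of $P$ which occurs exactly once.
- A trace is *bare* if it has no plain letter.

The deviation from a single tensor is measured by

$$
S_+=\mathbb E\,\tilde Q\otimes\tilde Q,\qquad S_-=\mathbb E\,\tilde Q\otimes\tilde Q^{T},\qquad Y=\Theta\,\mathbb E_Q\big(\mathbf QG\mathbf Z_1G\cdots\mathbf Z_\ell G\mathbf Q\big)\,\Theta .
$$

The matrices $S_\pm$ are Hermitian by (2.2). In $Y$ we allow $\ell\ge0$, and each $\mathbf Z_i$ is plain or a copy of $\mathbf P$ or $\mathbf W$.

Choose an integer $R$ with $\delta^{2R}\le N^{-10}$, and put $\Lambda=N^{-\omega/(8R)}$. Then choose an integer $j$ with $\Lambda^j\le N^{-30}$, and put $\ell_0=28j^2$. These integers do not depend on $N$. Let $\sigma$ be the first time at which $n=N^\omega$, or at which one of the following bounds is saturated.

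- **(S1)** The quantities $|z-z_0-t/z_0|$, $|\langle G_a\rangle+1/w_a(0)|$ and $\eta\,|\langle G_aG_b\rangle-(w_a(0)w_b(0)-t)^{-1}|$ are at most $\Lambda^{1/4}$.
- **(S2)** $\|H_t\|\le\ln N$, and $|\mathbb E[G\mathbf PG'\mathbf P]|\le\ln N$ for all resolvents $G,G'$.
- **(S3)** $\mathbb E\operatorname{tr}(YY^*)^R\le\Lambda^{2R}$ for every $Y$ with $\ell\le\ell_0$.
- **(S4)** $\operatorname{tr}S_\pm^{2R}\le\Lambda^{2R}$.
- **(S5)** $\operatorname{tr}S_+^2\le\delta^{1/4}(1+\delta n^2)$.

At $t=0$ the resolvents are scalars and $Z^\circ=Z$. So Lemma 2 bounds the initial value of every monomial, and (S1)–(S5) hold strictly with overwhelming probability.

All estimates below are uniform in $t\le\sigma$ and in the choice of resolvents. In this range $\mu\asymp1$, so $\sigma=O(1)$ and $\int\mathrm dt/\eta=O(\ln N)$.

**Lemma 4.** *Every resolvent has the form $\Theta U\Theta$ with $\|U\|\prec1$. Every letter satisfies $\|\tilde Z\|\prec1$ and $\|\tilde Z\|_2^2\prec n$, and plain letters also satisfy $\|\tilde Z\|_1\prec n$. In particular every monomial is $\prec1$. For $X$ independent of the copy $P$,*

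$$
\operatorname{tr}(\tilde PX)\prec\Lambda^{1/2}\|X\|_1.\tag{3.4}
$$

*Proof.* We have $\mathrm d(w_a-z)=-(w_a-z)\langle G_aG_0\rangle\mathrm dt$, so (S1) gives

$$
w_a-z=a\big(z_0-t/w_a(0)\big)(1+o(1)).\tag{3.5}
$$

Hence $\operatorname{Im}(w_a-z)\asymp|w_a-z|\asymp a$ and $\operatorname{Re}w_a\asymp1$. It follows that $|G_a|\le C|G_0|$.

For an eigenvalue $\lambda$ with $|\lambda-z|\le1$, the term of $\Theta^2$ with $a\asymp|\lambda-z|$ is at least $c/|\lambda-z|$. For the other eigenvalues use $a=1$ and (S2). So $|G_a|\prec\Theta^2$. Also $\eta\|\Theta^2\|\prec1$ and $\langle\Theta^2\rangle\prec1$, which gives the bounds on plain letters.

By (2.1), $\varphi(W)\prec\sqrt\eta/n$ and $\|\mathbb E\tilde W^2\|\prec1$. Likewise $\mathbb E\|\tilde W\|_2^2\prec n$, and $\mathbb E|x^*\tilde Wy|^2\prec1/n$ for unit vectors $x,y$.

The matrix $\mathbb E\tilde Q^2$ is a combination of $O(\ln N)$ matrices $Y$ with $\ell=0$. Thus $\|\mathbb E\tilde P^2\|\prec1$ by (2.2) and (S3). The operator norm bounds follow from the matrix Gaussian inequality [21], which bounds each $L^p$ norm of $\|X\|$ by $C_p\sqrt{\ln d}\,\|\mathbb EX^2\|^{1/2}$ for centred Hermitian Gaussian $X$. Condition (S2) gives $\mathbb E\|\tilde P\|_2^2\prec n$.

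Finally, $\mathbb E|x^*\tilde Py|^2\prec\|S_+\|+1/n\prec\Lambda$. The singular value decomposition of $X$ now gives (3.4). ∎

### Evolution of Monomials

Call a plain letter $\eta$ *resonant* if the resolvents next to it have spectral parameters in opposite half-planes. A monomial is *reduced* if every trace contains a Gaussian letter, and every trace with only one Gaussian letter contains a non-resonant plain letter.

The *size* of a monomial is the sum over its traces of (length $-\,2$), plus twice the number of occurrences of Gaussian letters. The total length of a reduced monomial is at most its size.

**Lemma 5.** *Every monomial is a combination of reduced monomials with coefficients $\prec1$. For reduced $F$,*

$$
\|F_t\|_{L^2}\prec\|F_0\|_{L^2}+N^{-100}+\sup_{t'\le t}\max_{F'}c_{F'}(t')\,\|F'_{t'}\|_{L^2}.
$$

*Here $F'$ runs over boundedly many reduced monomials, the children of $F$, which are of four kinds:*

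1. *$F'$ has one new single, and $c_{F'}=1$.*
2. *$F'$ has one new pair, and $c_{F'}=1$.*
3. *$F'$ arises by splitting a trace in two, and $c_{F'}=1$.*
4. *$F'$ arises by a merger of two traces, and $c_{F'}=n^{-2}$.*

*Reduction and passage to a child never remove pairs or singles, and never increase the number of bare traces. The size increases by at most $6$ in cases 1 and 2, by a bounded amount in case 4, and not at all otherwise. There is no infinite sequence of splittings.*

This is Itô's formula, worked out in Appendix A. The resulting hierarchy is infinite. The next lemma, proved in Appendix B, allows us to cut it off.

**Lemma 6.** *Let $r$ be a sufficiently large constant.*

*(i) A monomial with at most four bare traces, total length at most $7r$, and at least $r/2$ pairs is $\prec N^{-20}$.*

*(ii) If $F$ has at most two bare traces and at least $r/2$ singles, then*

$$
\|F\|_{L^2}^2\prec N^{-20}+n^{-2}\max_{F''}\|F''\|_{L^2}.
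$$

*Here $F''$ runs over boundedly many monomials, each with at least as many pairs as $F$ and at most twice as many bare traces.*

**Lemma 7.** *A monomial $F$ with at least one pair and at most two bare traces satisfies*

$$
F\prec\delta+1/n\prec N^{-\omega}.\tag{3.6}
$$

*If it has at least $2R$ pairs and at most one bare trace, then $nF\prec N^{-\omega/2}$.*

*Proof.* Apply Lemma 5 repeatedly. Stop a branch at its first merger, or when it has acquired $r$ new pairs and singles in total. The tree is finite, because it is finitely branching and splittings cannot continue forever.

For large $r$, each leaf of the second type has length at most $7r$ and falls under Lemma 6. Bounding $F''\prec1$ shows that it is $\prec1/n$. Mergers contribute $\prec n^{-2}$, and all initial values are $\prec\delta$ by Lemma 2. Since $n$ decreases with time, this proves (3.6).

For the second claim use the same tree. The initial values are now $\prec\delta^{2R}\le N^{-10}$, and (3.6) applies to each $F''$. So $F\prec N^{-10}+n^{-2}+n^{-1}N^{-\omega/2}$. ∎

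The quantity in (S3) is $n$ times the expectation of a sum of monomials, each with one trace and $2R$ pairs. The number of terms is a power of $\ln N$. By Lemma 7 it is $\prec N^{-\omega/2}$, which is much smaller than $\Lambda^{2R}=N^{-\omega/4}$. So (S3) is not saturated at $\sigma$.

Appendix C shows the same for the other four conditions. Hence the flow reaches $n=N^\omega$ with overwhelming probability. The same appendix shows that the endpoints of the flows cover $I$ at time $1$, which completes the proof of Proposition 3.

## 4 Sine Kernel, Ramp and Plateau

Fix $\chi\in C_c^\infty(0,2)$ and $h_1,\dots,h_m\in C_c^\infty(-L,L)$, and let

$$
\Phi_x(H)=\prod_{l=1}^m\operatorname{tr}h_l\big(N(H-x)\big).
$$

We compute the limit of $\mathbb E\int\chi(x)\Phi_x(P)\,dx$ by two Gaussian interpolations. All quantities below have polynomially bounded moments, so the exceptional events do not contribute.

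Since $\omega$ in (3.1) can be arbitrarily small, every interval of length $1/N$ in a compact part of $(0,2)$ contains $\prec1$ eigenvalues of $P^{(u)}$. In particular $\Phi_x\prec1$ and $\langle|G|\rangle\prec1$. We now fix $\omega=\epsilon_0/16$, so that $N\eta\,\delta^{1/8}\le N^{-\omega}$.

### Adding a Ginibre Component

Let $H=P^{(u)}$. Gaussian integration by parts gives

$$
\frac{d}{du}\mathbb E\,\Phi_x(H)=-\frac1{2(1-u)}\,\mathbb E\,\partial^2\Phi_x(Q,Q),
$$

where $Q$ is built from $P^{(u)}$. Proposition 3 concerns centred matrices, so we first remove the centring.

Let $Z$ be a copy of $P^{(u)}$ or of $W$, and regard $\varphi=\varphi(Z)$ as a function of $x$. A scalar shift of $H$ is equivalent to a shift of $x$. With primes denoting $x$-derivatives, it follows that

$$
\partial^2\Phi_x(Z,Z)=\partial^2\Phi_x(Z^\circ,Z^\circ)-2\varphi\,\big(\partial\Phi_x(Z^\circ)\big)'+(\varphi^2\Phi_x')'.
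$$

Therefore

$$
\int\chi\,\partial^2\Phi_x(Z,Z)\,dx=\int\Big(\chi\,\partial^2\Phi_x(Z^\circ,Z^\circ)+2(\chi\varphi)'\,\partial\Phi_x(Z^\circ)+(\chi'\varphi^2)'\,\Phi_x\Big)dx.\tag{4.1}
$$

Work in an eigenbasis of $H$. Put $\xi_i=N(\lambda_i-x)$, $G_i=(\lambda_i-z)^{-1}$ and $\mathcal I=\{i:|\xi_i|\le L+1\}$. The first two derivatives of $\operatorname{tr}h(N(H-x))$ in the direction $Z$ are

$$
N\sum_ih'(\xi_i)Z_{ii},\qquad N^2\sum_{i,l}\frac{h'(\xi_i)-h'(\xi_l)}{\xi_i-\xi_l}Z_{il}Z_{li}.\tag{4.2}
$$

Let $C_{il}=\mathbb E\,Q^\circ_{il}Q^\circ_{li}$. For $i\in\mathcal I$ we have $\eta|G_i|\asymp1$. So for $i,i'\in\mathcal I$, (3.2) gives

$$
|C_{ii'}|+|\mathbb E\,Q^\circ_{ii}Q^\circ_{i'i'}|\prec N^{-1-\omega},\qquad \sum_l|C_{il}G_l|^2\prec\delta^{1/4},\qquad \sum_lC_{il}G_l\prec N^{-c}.\tag{4.3}
$$

The terms of $\mathbb E_Q\,\partial^2\Phi_x(Q^\circ,Q^\circ)$ with both indices in $\mathcal I$ are thus $\prec N^{1-\omega}$. In the remaining terms we may take $|\xi_i|\le L$ and $l\notin\mathcal I$. They are controlled by $N$ times

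$$
\sum_{l\notin\mathcal I}\frac{C_{il}}{\lambda_l-\lambda_i}=\sum_{l\notin\mathcal I}C_{il}G_l+(\lambda_i-z)\sum_{l\notin\mathcal I}\frac{C_{il}G_l}{\lambda_l-\lambda_i}\prec N^{-c}+\delta^{1/8}+\eta\,\delta^{1/8}N .
$$

Here we used (4.3), Cauchy–Schwarz, and $\sum_{l\notin\mathcal I}|\lambda_l-\lambda_i|^{-2}\prec N^2$.

For the last two terms of (4.1), equations (2.1), (2.2) and (4.3) give $Z_{ii}^\circ\prec N^{-1/2}$ for $i\in\mathcal I$. Hence $\partial\Phi_x(Z^\circ)\prec N^{1/2}$. Moreover $|\varphi|\le\|Z\|\prec1$, and

$$
|\varphi'|\le C|\langle Z^\circ G^2\rangle|\le C\eta^{-1/2}\|\hat Z\|\langle|G|\rangle\prec N^{(1-\omega)/2}.
$$

These two terms are therefore $\prec N^{1-\omega/2}$.

Altogether, the $u$-derivative of $\mathbb E\int\chi\,\Phi_x\,dx$ is $O(N^{1-c'})$ for some $c'>0$. So we may replace $P$ by $P^{(u)}$ with $u=N^{-1+\kappa}$, for any sufficiently small $\kappa>0$.

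### From Ginibre to GUE

Let $H'=\sqrt{1-u}\,P$, and let $V$ be a $d\times d$ GUE matrix with entry variance $1/d$. Interpolate along

$$
H=H'+\sqrt{uy}\,V+\sqrt{u(1-y)}\,W,\qquad 0\le y\le1.
$$

Let $G'$ be the resolvent of $H'$ at height $\eta'=N^{-1+2\kappa}$ above a compact part of $(0,2)$. The matrix Gaussian inequality gives

$$
\big\||G'|^{1/2}(H-H')|G'|^{1/2}\big\|\prec\sqrt{u/\eta'}=N^{-\kappa/2}.
$$

By the Neumann series, the normalized trace of the corresponding resolvent of $H$ is $O(\langle|G'|\rangle)\prec1$. So intervals of length $\eta'$ contain $\prec N^{2\kappa}$ eigenvalues of $H$.

By (2.1), $\mathbb E\,V_{ab}V_{a'b'}-\mathbb E\,W_{ab}W_{a'b'}=J_{ab'}J_{a'b}/d$ in every orthonormal basis. Also $\|HJ+JH\|\prec\sqrt u$, so $J_{ii'}\prec\sqrt u$ for $i,i'\in\mathcal I$ in an eigenbasis of $H$.

Every term arising from (4.2) contains such a factor. Hence the $y$-derivative of $\mathbb E\,\Phi_x(H)$ is $O(u^{3/2}N^{1+C\kappa})$, where $C$ depends only on $m$. This tends to zero for small $\kappa$, and we are left with $H'+\sqrt u\,V$.

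We now use the following case of a theorem of Landon, Sosoe and Yau [20, Theorem 2.2, and the remark after it for the complex case].

> Let $\kappa>0$ be small, $u=N^{-1+\kappa}$, and let $H'$ be a deterministic Hermitian matrix with $\|H'\|\le N^C$. Suppose that $c\le\operatorname{Im}\langle(H'-x'-i\eta')^{-1}\rangle\le C$ for $|x'-x|\le N^{-\kappa}$ and $N^{-1+\kappa/2}\le\eta'\le10$. Rescale the correlation functions of $H'+\sqrt u\,V$ at $x$ by the density of the free convolution of $H'$ with a semicircle of variance $u$. Against smooth compactly supported test functions, they then agree with the rescaled GUE correlation functions up to $O(N^{-c})$.

The hypothesis holds with overwhelming probability, by (3.1) for some $\omega<\kappa/2$ and the Poisson integral.

To identify the density, let $m'$ be the Stieltjes transform of $H'$. The transform of the free convolution at $x+i0$ equals $m'(\zeta)$, where $\zeta=x+u\,m'(\zeta)$. This point satisfies $|\zeta-x|\le\sqrt u$ and $u\langle|H'-\zeta|^{-2}\rangle\le1$. The last inequality and the lower bound in the hypothesis force $\operatorname{Im}\zeta\ge N^{-1+\kappa/2}$. The Poisson integral then gives $\operatorname{Im}m'(\zeta)=\frac12\sqrt{4-x^2}+o(1)$.

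We conclude that $\mathbb E\int\chi\,\Phi_x(P)\,dx$ converges to its value for the sine process of density $\sqrt{4-x^2}/\pi$ in the variable $N(\lambda-x)$.

### Proof of Theorem 1

Sums over distinct indices are combinations of products of linear statistics. By positivity and approximation, the convergence extends to all continuous compactly supported functions of $x$ and the $N(\lambda_{i_l}-x)$. Integrating over $x$ gives the analogue of (a) for the $\lambda_i$.

Now $\varepsilon_i=-2\ln\lambda_i+\ln\langle P^2\rangle$. The common shift is $\prec\delta$ by (2.4), and it cancels in differences. The change of variable $x=e^{-\varepsilon/2}$ turns the density $\sqrt{4-x^2}/\pi$ into $\nu(\varepsilon)$. This proves (a).

For (b), let $\psi\in C_c^\infty(0,\infty)$ and $\hat\psi(\alpha)=\int\psi(\tau)e^{-i\tau\alpha}d\tau$. Then

$$
\frac1N\int\psi(\tau)g_f(N\tau)\,d\tau=\frac1N\,\mathbb E\sum_{i,l}f(\varepsilon_i)f(\varepsilon_l)\,\hat\psi\big(N(E_i-E_l)\big).
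$$

Cover the support of $f$ by consecutive intervals of length $1/N$. By (a), the expected sum of their squared occupation numbers is $O(N)$. By Cauchy–Schwarz, the expected number of pairs with $N|E_i-E_l|$ in any given unit interval is $O(N)$, uniformly in that interval. So the tails of $\hat\psi$ are negligible, and (a) applies.

For $\tau>0$, the diagonal terms contribute $\nu$. The off-diagonal terms contribute the Fourier transform of $-\sin^2(\pi\nu\alpha)/(\pi\alpha)^2$, which is $-(\nu-\tau/2\pi)_+$. The sum is $\min(\tau/2\pi,\nu)$. Since $g_f\ge0$, we may approximate the indicator of $[\tau_1,\tau_2]$ from above and below. ∎

## 5 Conclusion and Discussion

Under assumption (T), the modular Hamiltonian of a random tensor network has the same limiting bulk level statistics as that of a Haar random state. The graph enters only through Lemma 2: each replica which is not glued uniformly across the three regions costs a power of $D$. No sum over higher-genus permutations has to be evaluated.

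To compare with [3], let $f$ approach the Boltzmann weight $N^{-\beta}e^{-\beta\varepsilon}$, with $\beta>0$, in the right side of (1.1). For $s\ll N$ that expression becomes

$$
\frac{4^{2\beta}}{4\pi N^{2\beta}}\,\frac s\beta,
$$

which is their ramp for equal subsystems. For $s\gg N$ it gives the plateau.

Several questions remain. Theorem 1 does not give the time at which the ramp begins, and it does not treat the spectral edges, unequal bond dimensions, or growing graphs at fixed $D$. With one minimal cut, or with three or more, the reference model is no longer a single square Ginibre matrix, and the flow would have to be changed.

## A Details of the Itô Expansion

We prove Lemma 5.

**Reduction.** A trace with no Gaussian letter is $\prec1$, and we absorb it into the coefficient. Next consider a trace with one Gaussian letter $\mathbf Z$, whose other letters all equal $\eta$. For spectral parameters $\zeta,\zeta'$ in opposite half-planes,

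$$
\eta\,G(\zeta)G(\zeta')=\frac{\eta}{\zeta-\zeta'}\big(G(\zeta)-G(\zeta')\big),
$$

and the coefficient is bounded. Apply this until all resolvents are on the same side, or only two remain. If two remain on opposite sides, use

$$
\eta G_aG_b^*=\frac{(w_a-z)\,\eta G_aG_0-(\bar w_b-\bar z)\,\eta G_b^*G_0^*+2i\eta\operatorname{Im}G_0}{w_a-\bar w_b}.
$$

The coefficients are bounded by (3.5). The last term drops out, because $[\mathbf Z\operatorname{Im}G_0]=0$ by the centring. What remains is reduced, and each new trace contains a plain letter.

**Variations.** A monomial is a smooth function of $\eta$ and the matrices $H_t-w_a$, and

$$
\mathrm d(H_t-w_a)=\mathrm dH^\circ+\langle G_a\rangle\,\mathrm dt .
$$

Varying $H$ in the direction $\mathbf P$ acts in two ways. A resolvent $G$ has derivative $-G\mathbf PG$. A Gaussian letter changes through its centring: when $G_0$ becomes $G_0'$, the letter $\mathbf Z$ becomes

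$$
\mathbf Z-\eta\,\frac{[\mathbf Z\operatorname{Im}G_0']}{[\eta\operatorname{Im}G_0']},\qquad \operatorname{Im}G_0'=G_0'\,\eta\,G_0'^*.\tag{A.1}
$$

At $G_0'=G_0$ the numerator vanishes and the denominator is $\mu\asymp1$. So a derivative of (A.1) replaces $\mathbf Z$ by a plain letter and moves $\mathbf Z$ into a new trace. Every new trace contains a plain letter. We call this operation *recentring*.

Measure time by $\mathrm dt/\eta$. The martingale part of $F$ has quadratic variation rate $\|\partial F(\mathbf P)\|_{L^2}^2$, with $P$ a new copy. This gives the children of kind 1. By (2.2), the Itô correction is

$$
\tfrac12\mathbb E\,\partial^2F(\mathbf Q,\mathbf Q)+\tfrac12\mathbb E\,\partial^2F(\mathbf W,\mathbf W).
$$

The first term gives the children of kind 2. In the second, write $\mathbf W=\sqrt\eta W-\eta[\sqrt\eta W\operatorname{Im}G_0]/\mu$ and use (2.1) in the form

$$
\mathbb E[\sqrt\eta WX\sqrt\eta WX']=[X\eta][X'\eta]-[X\eta J][X'\eta J],\tag{A.2}
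$$
$$
\mathbb E[\sqrt\eta WX][\sqrt\eta WX']=n^{-2}\big([X\eta X'\eta]-[X\eta JX'\eta J]\big).\tag{A.3}
$$

Terms with the two $W$'s in different traces give the mergers, of kind 4. These include all terms containing $\varphi(W)$.

**Splittings.** If both $W$'s in (A.2) come from the second variation of one resolvent, the result cancels the drift $\langle G_a\rangle\mathrm dt$. Here we use $\langle Jh(H_t)\rangle=0$ for every function $h$, which holds because the blocks of $H_t$ are square. The cancellation also applies inside $\varphi$, whose numerator and denominator are linear in $G_0$ and $G_0^*$.

If the $W$'s come from the two resolvents $G,G'$ next to a plain letter, we get a multiple of $F$ itself. It is $\langle GG'\rangle F\,\mathrm dt$ for the letter $\eta$, and $-\langle GJG'J\rangle F\,\mathrm dt$ for the letter $\eta J$.

All other terms of (A.2) are the children of kind 3. For these, both new traces have a smaller value of (length + number of Gaussian letters) than the old trace. So the sum over traces of $3$ to this power strictly decreases, and splittings terminate.

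A splitting of a trace of length $\ell$ gives lengths summing to $\ell+2$, so it preserves the size. Each variation adds one Gaussian letter and adds $1$ to the sum of (length $-\,2$). This proves the assertions about the size.

**The diagonal terms.** Let $\Gamma_t$ be the integrating factor for the multiples of $F$, including the explicit powers of $\eta$. A trace with $p$ Gaussian letters and $q$ plain letters carries the power $\eta^{q+p/2-1}$.

A resonant letter between parameters $\zeta=w_a$ and $\zeta'=\bar w_b$ contributes, from time $t'$ to time $t$,

$$
\Big|\exp\int_{t'}^t\langle GG'\rangle\Big|=\frac{|\zeta-\zeta'|_{t'}}{|\zeta-\zeta'|_t}\le C\,\frac{\eta_{t'}}{\eta_t},
$$

since $|\zeta-\zeta'|\asymp\eta+a+b$. A non-resonant $\eta$ contributes $O(1)$ by (S1). A letter $\eta J$ also contributes $O(1)$, because

$$
-\langle G(\zeta)JG(\zeta')J\rangle=\frac{\langle G(\zeta)\rangle+\langle G(\zeta')\rangle}{\zeta+\zeta'}=O(1).
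$$

If the trace has $q'$ non-resonant plain letters, its total factor is at most $C(\eta_t/\eta_{t'})^{q'+p/2-1}$. For a reduced monomial this exponent is nonnegative. So $|\Gamma_t/\Gamma_{t'}|\le C$.

Now integrate $\mathrm d(F/\Gamma)$. Its martingale part takes values in the Hilbert space $L^2$ of the copies. Apply the Burkholder–Davis–Gundy inequality at the $O(\ln N)$ times when the quadratic variation doubles, starting from the value $N^{-C}$. This bounds the martingale, uniformly in $t$ and in the sense of $\prec$, by the square root of its quadratic variation plus $N^{-C/2}$. Since $\int\mathrm dt/\eta\prec1$, the lemma follows. ∎

## B Monomials with Many Pairs or Singles

We prove Lemma 6.

**Many pairs.** By Lemma 4, each trace can be written in terms of the matrices $U$ and $\tilde Z$, all of norm $\prec1$. Open each trace at a plain letter if it has one. The trace is then a linear functional of the remaining word. Its norm is $\prec1$, or at most $N$ if the trace is bare.

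Place these words one after another on a line, and draw each pair as a chord. We will average over $j$ selected pairs, with all other copies held fixed.

Suppose first that some point of the line lies under $j^2$ chords. By the Erdős–Szekeres theorem, $j$ of them are mutually crossing or mutually nested. If the point is inside a word, cut that word in two. The corresponding functional on the tensor product of the two pieces has norm $\prec N^2$, also after transposing the second piece. In the nested case, transpose all words to the right of the point.

The selected pairs now occur in the same order on both sides. So the average of the tensor product of all words has the form

$$
X_0S_1X_1\cdots S_jX_j,\qquad\|X_i\|\prec1,
$$

where each $S_i$ is $S_+$ or $S_-$ acting on two of the tensor factors. By (S4), the monomial is $\prec N^6\Lambda^j\le N^{-20}$. This case uses no bound on the length.

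Otherwise, the chords have total length at most $7rj^2$. Then at least $r/4$ of them have length at most $\ell_0=28j^2$. Each of these short chords overlaps at most $2\ell_0$ others. For large $r$ we can therefore select $j$ of them which occupy disjoint intervals.

A selected chord inside one word averages to a combination of matrices $Y$, after we write the enclosed copies of $Q$ as $P+iW$. Its norm is $\prec\Lambda$ by (S3). A selected chord joining two words averages to $S_+$. The intervals are disjoint, so their order on the line is consistent with the order in every word. The average is again a product with $j$ factors of norm $\prec\Lambda$. This proves (i).

**Many singles.** By (3.4), a trace containing a single and a plain letter is $\prec\Lambda^{1/2}$. If there are $2j$ such traces, then $F\prec\Lambda^j\le N^{-30}$.

Otherwise the singles lie in at most $2j+1$ traces, and for large $r$ one trace contains $j^2$ of them. Write $\|F\|_{L^2}^2=\mathbb E\,F\bar F$, using independent copies of $Q$ in $\bar F$. Then $F\bar F$ is a monomial in which $j^2$ copies of $P$ join two different traces.

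Apply (2.2) to these copies one at a time. Each term containing a new $W$ is a merger by (A.3), and so has the form $n^{-2}\,\mathbb EF''$ up to a coefficient $\prec1$. In the last term all $j^2$ copies have become pairs. It has at most four bare traces, so it is $\prec N^{-20}$ by the first case above. This proves (ii). ∎

## C Completion of the Proof of Proposition 3

### Conditions (S1) and (S2)

We use the Itô computation of Appendix A, with time measured by $\mathrm dt/\eta$.

The noise coefficient of $\langle G_a\rangle$ is $[G_a\mathbf PG_a\eta]$, which is $\prec\Lambda^{1/2}$ by (3.4). Its drift consists of a monomial with a pair and of mergers, so it is $\prec N^{-\omega}$ by (3.6). Hence $\langle G_a\rangle+1/w_a(0)\prec\Lambda^{1/2}$.

In the same way, $\mathrm d\langle G_aG_b\rangle=\langle G_aG_b\rangle^2\mathrm dt$ up to noise and drift coefficients $\prec\Lambda^{1/2}/\eta$. The bounded function $(w_a(0)w_b(0)-t)^{-1}$ solves the unperturbed equation with the same initial value. The difference satisfies a linear equation, whose integrating factor is bounded above and below by (S1). So the difference is $\prec\Lambda^{1/2}/\eta$.

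Next, $\varphi(P)$ vanishes at $t=0$. By (A.1), each of its noise and drift coefficients is $\sqrt\eta$ times a monomial in which $P$ is a single in a trace with a plain letter. So $\varphi(P)\prec\Lambda^{1/2}$. Equation (3.3) now gives $z-z_0-t/z_0\prec\Lambda^{1/2}$. Thus (S1) is not saturated.

The monomial $[G\mathbf PG'\mathbf P]$ has no diagonal terms, and its initial expectation is $O(1)$. Its children with a new single, and its splittings, are $\prec\Lambda^{1/2}$ by (3.4). In the bare case, the trace norm in (3.4) is bounded using the Hilbert–Schmidt norms of the two original letters. The other children are $\prec N^{-\omega}$ by (3.6), or are mergers. So its expectation stays $O(1)$.

Finally, Lemma 2 gives $\|\mathbb EQ^2\|^{2R}\prec N\delta^{2R}$, so $\|\mathbb EP^2\|\le2$. The matrix Gaussian tail bound [21] and a fine net in time give $\|H_t\|<\ln N$ with overwhelming probability. Thus (S2) is not saturated.

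### Condition (S4)

The quantity $n^{-2}\operatorname{tr}S_\pm^{2R}$ is a sum of monomials with two bare traces, joined by $2R$ pairs. Call the letters of these pairs the *root letters*. Apply Lemma 5 repeatedly. Stop a branch at its first single, at its first merger, or after $r$ new pairs.

The initial values are $\prec N^{-10}$. Mergers contribute $\prec n^{-2}N^{-\omega}$ by (3.6). Leaves with $r$ new pairs are $\prec N^{-20}$ by Lemma 6. It remains to bound the leaves with a single, and for these we need a bound proportional to $\operatorname{tr}S_\pm^{2R}$.

A *gap* is the part of a trace between two cyclically consecutive root letters. Let $n_*=\min(d,\lceil n\rceil)$. Given a monomial $F$ in the tree, make the following changes:

- omit the traces without root letters;
- write each root letter as $\tilde Q$;
- replace each gap by an arbitrary matrix of norm at most $1$, required to have rank at most $n_*$ if the gap contains a plain letter.

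Let $\mathcal N(F)$ be the supremum of the modulus of the result, averaged over the root pairs. For the starting monomials, Hölder's inequality gives $\mathcal N\le n^{-2}\operatorname{tr}S_\pm^{2R}$.

We claim that, at any fixed time, $\mathcal N$ grows by at most a constant factor in each step other than a merger. Inserting new letters and reducing do not change it. Adding a plain letter to a gap can only lower it. Recentring a root letter has the same effect on gaps as splitting at its two neighbouring resolvents.

It remains to consider a splitting at two different gaps. Both new gaps contain a plain letter. So they are filled with matrices $\alpha\beta$ and $\alpha'\beta'$, where $\alpha,\alpha'$ are $d\times n_*$ contractions and $\beta,\beta'$ are $n_*\times d$ contractions. For a Haar unitary $U$ of size $n_*$,

$$
\operatorname{tr}(X\alpha\beta)\operatorname{tr}(X'\alpha'\beta')=n_*\,\mathbb E_U\operatorname{tr}\big(X\,(\alpha U^*\beta')\,X'\,(\alpha'U\beta)\big).
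$$

The matrices in parentheses are admissible fillings of the two old gaps, and $n_*\asymp n$. This proves the claim.

Now let $F'$ be a leaf with a single, and write $F'=\operatorname{tr}(\tilde PX')$. Replace $\tilde P$ by any contraction. Each gap has norm $\prec1$, and a gap with a plain letter also has trace norm $\prec n$. By the singular value decomposition, each gap is therefore a convex combination of admissible fillings, up to a factor $\prec1$. The omitted traces contain plain letters and are $\prec1$.

It follows that $\|X'\|_1\prec\mathcal N(F')$. Then (3.4) and (S4) give $F'\prec\Lambda^{1/2}\Lambda^{2R}n^{-2}$. Since $n$ decreases with time,

$$
\operatorname{tr}S_\pm^{2R}\prec N^{-\omega}+\Lambda^{2R+1/2}.
$$

Thus (S4) is not saturated.

### Condition (S5)

Now start from $n^{-2}\operatorname{tr}S_+^2=\mathbb E[\tilde Q_1\tilde Q_2]^2$, which has two root pairs. This time continue through mergers. Stop a branch at its first single, after $r$ new pairs, or after $\lceil10/\omega\rceil$ mergers. The initial values are $\prec\delta^2$, and the last two types of leaves contribute $\prec N^{-20}$.

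A leaf with a single and no earlier merger is bounded as for (S4). It is $\prec\Lambda^{1/2}n^{-2}\operatorname{tr}S_+^2$, and by (S5) this is at most $\Lambda^{1/2}\delta^{1/4}(n^{-2}+\delta)$.

Consider next a leaf $F'$ with a single after at least one merger, evaluated at a time $t'\le t$. It carries a coefficient $\prec n_t^{-2}$. If $\delta n_{t'}^2\ge1$, then $F'\prec\delta^{1/2}$ by (3.6). For the other times we claim

$$
F'\prec\Lambda^{1/2}\operatorname{tr}S_+^2\le2\Lambda^{1/2}\delta^{1/4}.\tag{C.1}
$$

The traces with root letters form a contraction of two copies of the four-index tensor $S_+$ along four gaps. Every gap created by splitting, merging or recentring contains a plain letter. So a gap which joins a pair to itself has Hilbert–Schmidt norm $\prec\sqrt n$.

Both pairs have the same number $b\in\{0,1,2\}$ of such gaps. By Cauchy–Schwarz, the contraction is $\prec n^b\|S_+\|_2^2$. The root letters occupy at least $b$ traces, each normalized by $1/n$, so the factor $n^b$ cancels. This bound still holds when the single is replaced by a contraction. As before, (3.4) then gives (C.1).

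Collecting the terms,

$$
\operatorname{tr}S_+^2\prec\delta^2n^2+\delta^{1/2}+\Lambda^{1/2}\delta^{1/4}(1+\delta n^2).
$$

Thus (S5) is not saturated.

### Reaching Every Energy at Time One

For each $z_0$ we now know that $n_\sigma=N^\omega$ with overwhelming probability. By (S1), the endpoint of the flow satisfies

$$
(\operatorname{Re}z_\sigma,\sigma)=(2\operatorname{Re}z_0,|z_0|^2)+o(1).\tag{C.2}
$$

Compare two flows $z,z'$ driven by the same $H_t$, and put $\Delta=z-z'$. While $|\Delta|\le\eta/N$, the resolvent identity gives $|\langle G_0\rangle-\langle G_0'\rangle|\le C|\Delta|/\eta$. By (3.4), the two centrings of $P$ differ by

$$
\langle P^\circ\operatorname{Im}(G_0'-G_0)\rangle/\mu'\prec\Lambda^{1/2}|\Delta|/\sqrt\eta .
$$

For each fixed $p$ and large $N$, the stopped process $|\Delta|^{2p}\exp(-Cp\int\mathrm dt/\eta)$ is therefore a supermartingale, with $C$ independent of $p$. So, if $|\Delta_0|$ is a sufficiently high power of $1/N$, then $|\Delta|\le N^{C'}|\Delta_0|$ with overwhelming probability until one flow stops. The other flow stops within a further time $O(|\Delta|)$, because $\mu\asymp1$.

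Take a closed rectangle inside $\{(x,t):0<x<2\sqrt t\}$ which contains $I\times\{1\}$ in its interior. Its points correspond to starting values through $(x,t)=(2\operatorname{Re}z_0,|z_0|^2)$. Triangulate the rectangle with polynomially small mesh, and run the flow from every vertex. For any prescribed $C''$, a fine enough mesh makes the endpoints of neighbouring vertices lie within $N^{-C''}$ of each other.

By (C.2), the piecewise linear interpolation of the endpoints is uniformly close to the identity. Brouwer's theorem shows that its image contains $I\times\{1\}$. So for every $x\in I$, some flow ends within $N^{-C''}$ of $(x,1)$.

At that endpoint, (3.1) follows from (S1) and Lemma 4. The first bound of (3.2) follows from (S5), since $\delta n^2\le1$ and $|G_0|\prec\Theta^2$. The second follows from (S3) with $\ell=0$. All these quantities are Lipschitz in $(H,z)$ with constants polynomial in $N$, and $\|H_\sigma-H_1\|\prec N^{-C''/2}$. Taking $C''$ large transfers the bounds to $H_1$ and $x+i\eta$. ∎
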